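# Sublinear Time 2-Clustering in Metric Spaces with Corrupted Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

*In metric 2-clustering, $n$ points are to be split into two sets so that the sum of the distances inside the sets is as small as possible. We study this problem when an adversary may replace up to $\alpha n$ of the distances at every point by arbitrary numbers, while the cost is still measured in the true metric. We show that the best possible approximation ratio is*

$$1+\Theta\left(\frac{\alpha}{1-4\alpha}\right)$$

*for $\alpha<1/4$, and that no finite ratio is possible for $\alpha=1/4$. For fixed $0<\alpha<1/4$ our algorithm takes time $O(n\log n)$, which is optimal. In contrast, a single wrong distance rules out any approximation of 3-clustering, or of the optimal 2-clustering cost.*

## 1 Introduction

Let $(X,d)$ be a metric space on $n$ points. The *2-clustering* problem asks for a partition $(S_1,S_2)$ of $X$ minimizing

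$$\sum_i\sum_{\{u,v\}\subset S_i}d(u,v).$$

Indyk [9] gave a sublinear time approximation scheme for it, building on the scheme of de la Vega and Kenyon [6] for metric max cut. A polynomial time scheme for any fixed number $k$ of clusters was found in [5]. Recently Karthik et al. [11] reduced its running time to $n^{1+o(1)}f(k,\epsilon)$.

Indyk's algorithm places a point according to its distances to a small sample, after discarding a constant fraction of these distances. The discarding serves to control the variance, but it suggests a question: *can one still find a good 2-clustering if a constant fraction of the distances at every point are wrong?*

The closest earlier work is that of Bateni et al. [3]. In their model each pair is corrupted independently with probability $p<1/2$, and an adversary chooses the corrupted values. They obtain constant approximations for $k$-center, $k$-median and $k$-means with the help of a second, exact oracle, and they prove lower bounds on its use. See [7, 12] for further results with two oracles, and [2, 3] for spanning trees. We know of no result on the min-sum objective with corrupted distances, apart from the case of optimum zero. That case amounts to decoding a cut from noisy parities (see e.g. [1]).

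There is a reason to expect a negative answer. The schemes above produce many candidates and keep the cheapest. But one wrong distance can change the cost of the best partition from zero to nonzero, so costs cannot be estimated within any factor.

We show that the answer is nevertheless positive. Call the input *$\beta$-corrupted* if, in every cut, at most a $\beta$ fraction of the crossing pairs have wrong distances. For every $\beta<1/2$ we achieve the ratio

$$1+\epsilon+O\left(\frac{\beta}{1-2\beta}\right).$$

The algorithm uses no trusted distances. For fixed $\beta$ and $\epsilon$ it reads $O(\log n)$ uniformly random rows of the distance matrix, all chosen in advance, and runs in time $O(n\log n)$. The result covers $\alpha n$ adversarial errors per point (with $\beta=2\alpha$), and the model of [3] for every $p<1/2$. For $\beta=0$ it is an approximation scheme with running time $\mathrm{poly}(1/\epsilon)\,n\log n+2^{\mathrm{poly}(1/\epsilon)}$, compared with the bound $n^{1+o(1)}2^{\mathrm{poly}(1/\epsilon)}$ recorded in [11] for two clusters.

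We also show that the threshold is exact, and that the excess over 1 in the ratio and the number of queries are optimal up to constant factors. With $\alpha n$ errors per point and $1/4\le\alpha<1/2$, one can still output a list of constant size which contains a constant factor approximation.

The reason two clusters are special is that two bipartitions disagree exactly on the pairs crossing some cut. So although a cost may rest on a few pairs, a *difference* of two costs is always a signed sum over a whole cut.

## 2 Preliminaries

We allow distinct points to be at distance zero. For $U,V\subset X$ let $d(U,V)=\sum_{u\in U,v\in V}d(u,v)$ and $d(U)=d(U,U)/2$. Let $a(u)=d(u,X)$. For a function $f$ on $X$ we write $f(U)=\sum_{u\in U}f(u)$.

A partition is a vector $x\in\{\pm1\}^X$. Treating $d$ as a matrix, we have

$$\mathrm{cost}(x)=\tfrac14\left(a(X)+x^Tdx\right).$$

We denote by $y$ an optimal partition and by OPT its cost. We set $\mathrm{sgn}(0)=1$.

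The algorithm has access only to a symmetric nonnegative matrix $w$ with zero diagonal. A pair is *correct* if $w(u,v)=d(u,v)$, and *wrong* otherwise. The matrix is $\beta$-corrupted if for every $U$ at most $\beta|U|(n-|U|)$ pairs between $U$ and $X-U$ are wrong. In particular, each point is then in at most $\beta n$ wrong pairs. There are two main examples.

- If each point is in at most $\alpha n$ wrong pairs, then $w$ is $2\alpha$-corrupted. To see this, count from the smaller side of the cut.
- If each pair is handed to the adversary independently with probability $p$, then with high probability $w$ is $(p+t)$-corrupted for $t=O(\sqrt{\log n/n})$. Indeed, by Hoeffding's inequality each of the at most $n^j$ sets of size $j\le n/2$ fails with probability at most $e^{-t^2jn}$.

The bound $\beta$ is known to the algorithm, and $w$ does not depend on the algorithm's random choices. We put $\gamma=1/2-\beta$, and assume that $n$ exceeds a suitable polynomial in $1/(\epsilon\gamma)$. *High probability* means $1-n^{-c}$ for any desired constant $c$. Arithmetic operations take unit time.

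A *sample* is a sequence of independent uniform points of $X$. Each step uses a fresh sample unless we say otherwise. Only entries $w(u,t)$ with $t$ in some sample are ever read.

By Hoeffding's inequality, a quantile of the values $w(u,t)$ over a sample of size $O(\log n/\lambda^2)$ has the right rank in the whole row $w(u,\cdot)$ up to $\lambda n$. With high probability this holds for all $u$ at once. In the analysis we assume that all such high probability events occur.

## 3 The algorithms

We use algorithm CL when $\beta$ is below a small absolute constant, and algorithm MV otherwise. Both call a procedure QP.

**QP (for Quadratic Programming).** The input consists of a number $\xi\in(0,1)$, explicit functions $b,r$ on $X$, and access to a symmetric matrix $A$, such that

$$|b(v)|\le r(v),\qquad |A(u,v)-b(v)|\le r(u)\qquad\text{for all }u,v.$$

With high probability QP returns the value $\min_{x\in\{\pm1\}^X}x^TAx$ up to an additive error $\xi n\,r(X)$, and a vector $z$ attaining the minimum up to the same error. It reads only the columns of $A$ indexed by a sample of size $\mathrm{poly}(1/\xi)\log n$. Computing the value takes time $O(n)+2^{\mathrm{poly}(1/\xi)}\log^{O(1)}n$, and writing down $z$ takes further time $n\,\mathrm{poly}(1/\xi)$. The procedure is described in Section 6.

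**CL (for Clipping).** Let $\eta=\beta+\epsilon$.

1. For each $u$, let $q(u)$ be the upper quartile of $w(u,\cdot)$ on a sample of size $O(\log n)$. Let $R$ be the $\lceil n/10\rceil$-th largest of these values. Put $r(u)=q(u)+R$ and $N=n\,r(X)$.

2. Define $A(u,v)$ to be the number nearest to $w(u,v)$ in
$$[q(v)-r(u),\,q(v)+r(u)]\cap[q(u)-r(v),\,q(u)+r(v)].$$
Run QP on $A$ with $b=q$ and $\xi=\epsilon^2$, obtaining $z$.

3. Take a sample $T$ of size $O(\log n/\epsilon^2)$. For each $u$ compute
$$f_u=\sum_vq(v)z_v+\frac n{|T|}\sum_{t\in T}\big(A(u,t)-q(t)\big)z_t .$$
Compute $f'_u$ in the same way, with the all-ones vector in place of $z$.

4. If $\frac14\sum_u(z_uf_u+f'_u)>250\eta N$, return $z$. Otherwise return the vector $x$ with $x_u=-\mathrm{sgn}(f_u)$.

The point of Step 2 is that after clipping, an error on a pair is bounded by the scale of its *more central* endpoint. Step 4 turns an additive approximation into a multiplicative one by a greedy move, an idea used for dense instances by Karpinski and Schudy [10].

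**MV (for Majority Vote).** Choose $\theta\in[\gamma/200,\gamma/100]$ so that $\theta n$ is an integer.

1. For each $u$, let $m(u)$ be the median of $w(u,\cdot)$ on a sample of odd size $O(\log n/\gamma^2)$. Let $Z$ consist of the $\theta n$ points with the largest medians, and let $Y=X-Z$.

2. For $\tau\ge0$ let $M_\tau(u,v)=1$ if $w(u,v)\le\tau$, and $M_\tau(u,v)=-1$ otherwise. Let $M'_\tau$ equal $M_\tau$ on $Y\times Y$ and zero elsewhere. Define
$$\phi(\tau)=\max_{U\subset Y}\sum_{u\in U,\,v\in Y-U}-M_\tau(u,v)=\tfrac14\Big(\max_xx^TM'_\tau x-\mathbf 1^TM'_\tau\mathbf 1\Big).$$
Using QP as explained in Section 6, find $\tau^*\ge0$ such that
   - (T1) $\phi(\tau^*)\le2\theta^2n^2$;
   - (T2) if $L\ge0$ and $\phi(\tau)=0$ for all $\tau\ge L$, then $\tau^*\le L$.

3. If $m(Z)>4\theta n\tau^*$, sort the medians as $m_1\ge\dots\ge m_n$. Take the largest $j$ with $nm_j\ge m_1+\dots+m_j$, and let $F$ be the set of the first $j$ points. Return $(F,X-F)$, which we call the *far cut*.

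4. Otherwise put $\tau=\tau^*/8$. Run QP on $-M'_\tau$ with $b=0$ and $r=1$, to get a vector $z$ maximizing $z^TM'_\tau z$ up to $\theta^2n^2$. Take a sample $T$ of size $O(\log n/\gamma^2)$ and return the *vote*
$$x_u=\mathrm{sgn}\sum_{t\in T}M_\tau(u,t)z_t .$$

Roughly, $\tau^*$ is the largest scale at which some large cut consists mostly of long pairs. The adversary controls less than half of each cut, so it cannot push this scale above the true diameter of $Y$. Step 3 detects the case in which a few remote points matter more than any large cut.

## 4 The analysis of CL

In this section $\eta$ is smaller than a suitable absolute constant, and in particular $\beta\le1/10$. We may assume $a(X)>0$. We first describe the effect of clipping.

**Lemma 1** *For all $u,v$ we have $|d(u,v)-q(v)|\le r(u)$ and $n\,r(u)\le120\,a(u)$. Moreover $a(X)/2\le N\le120\,a(X)$, and*

$$\sum_v|A(u,v)-d(u,v)|\le240\beta\,a(u).\tag{1}$$

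**Proof:** At least $0.7n$ points $t$ satisfy $w(u,t)\le q(u)$, and at least $0.2n$ satisfy $w(u,t)\ge q(u)$. Discarding the wrong pairs, we get at least $0.6n$ points with $d(u,t)\le q(u)$, and at least $0.1n$ points with $d(u,t)\ge q(u)$. Any two sets of size $0.6n$ intersect. Therefore

$$d(u,v)\le q(u)+q(v),\qquad n\,q(u)\le10\,a(u).$$

The first of these inequalities gives $a(X)\le2N$ and $d(u,v)-q(v)\le r(u)$.

Fewer than $n/10$ points have $q(t)>R$, so some $t$ satisfies both $d(v,t)\ge q(v)$ and $q(t)\le R$. Hence

$$q(v)\le d(u,v)+d(u,t)\le d(u,v)+r(u).$$

At least $n/10$ points have $q(t)\ge R$, and one of them satisfies $n\,d(u,t)\le10\,a(u)$. For this point

$$nR\le10\,a(t)\le10\big(a(u)+n\,d(u,t)\big)\le110\,a(u).$$

Thus $n\,r(u)\le120\,a(u)$ and $N\le120\,a(X)$.

We have shown that the interval in Step 2 contains $d(u,v)$. Its length is at most $2r(u)$. So $A$ equals $d$ on correct pairs, and differs from it by at most $2r(u)$ on each of the at most $\beta n$ wrong pairs at $u$. This gives (1). □

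The next lemma concerns only the true metric. Its first part expresses the idea of [6] that a metric becomes a dense instance when points are weighted by $a$.

**Lemma 2** *(i) $d(u,v)\le4a(u)a(v)/a(X)$ for all $u,v$.*

*(ii) If $z$ differs from $y$ exactly on a set $U$ with $|U|\le n/2$, then $a(U)\le6\,\mathrm{cost}(z)$.*

**Proof:** The triangle inequality gives $n\,d(u,v)\le a(u)+a(v)$ and $a(X)\le2n\min(a(u),a(v))$. These imply (i).

Each pair between $U$ and $X-U$ is paid for by one of $z$ and $y$, so $d(U,X-U)\le2\,\mathrm{cost}(z)$. Averaging the triangle inequality over a third point in $X-U$, we get

$$d(U,U)\le\frac{2|U|}{n-|U|}\,d(U,X-U)\le2\,d(U,X-U).$$

Since $a(U)=d(U,U)+d(U,X-U)$, part (ii) follows. □

We now bound the cost of the output. Replacing $y$ by $-y$ if necessary, assume that the set $U$ on which $z$ and $y$ differ has size at most $n/2$.

By Hoeffding's inequality $|f_u-(Az)_u|\le\epsilon n\,r(u)$ for all $u$, and similarly for $f'_u$. Lemma 1 then gives

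$$|f_u-(dz)_u|\le240\eta\,a(u),\qquad|f'_u-a(u)|\le240\eta\,a(u).\tag{2}$$

So the quantity tested in Step 4 is within $120\eta\,a(X)$ of $\mathrm{cost}(z)$.

*Suppose that $z$ is returned.* Since $250\eta N\ge125\eta\,a(X)$, we have $\mathrm{cost}(z)\ge\epsilon\,a(X)$. The products $z_uz_v$ and $y_uy_v$ differ only when exactly one of $u,v$ is in $U$. Using $z^TAz\le y^TAy+\epsilon^2N$, then (1), and then Lemma 2(ii), we obtain

$$\begin{aligned}
\mathrm{cost}(z)-\mathrm{OPT}&\le\tfrac14\epsilon^2N+\sum_{u\in U}\sum_v|A(u,v)-d(u,v)|\\
&\le30\epsilon^2a(X)+240\beta\,a(U)\\
&\le(30\epsilon+1440\beta)\,\mathrm{cost}(z).
\end{aligned}$$

Hence $\mathrm{cost}(z)\le(1+O(\eta))\mathrm{OPT}$.

*Suppose that $x$ is returned.* Then $\mathrm{OPT}\le\mathrm{cost}(z)=O(\eta)\,a(X)$. By Lemma 2,

$$|(dz)_u-(dy)_u|\le2\,d(u,U)\le\frac{8\,a(u)a(U)}{a(X)}=O(\eta)\,a(u).$$

Together with (2), this gives $|f_u-(dy)_u|\le\kappa\,a(u)$ for all $u$, where $\kappa=O(\eta)$. We may assume $\kappa\le1/2$.

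Let $V$ be the set on which $x$ and $y$ differ. For $u\in V$ we have $y_uf_u\ge0$, and so $y_u(dy)_u\ge-\kappa\,a(u)$. The total distance from such a $u$ to its own optimal cluster is

$$\tfrac12\big(a(u)+y_u(dy)_u\big)\ge a(u)/4.$$

Over all points these totals add up to $2\,\mathrm{OPT}$, so $a(V)\le8\,\mathrm{OPT}$. By Lemma 2(i),

$$\begin{aligned}
\mathrm{cost}(x)-\mathrm{OPT}&=-\sum_{u\in V}y_u(dy)_u+\sum_{u,v\in V}y_uy_v\,d(u,v)\\
&\le\kappa\,a(V)+\frac{4\,a(V)^2}{a(X)}\\
&\le\Big(8\kappa+\frac{256\,\mathrm{OPT}}{a(X)}\Big)\mathrm{OPT}=O(\eta)\,\mathrm{OPT}.
\end{aligned}$$

In both cases CL has ratio $1+O(\beta+\epsilon)$.

## 5 The analysis of MV

We show that MV returns a partition of cost $O(\mathrm{OPT}/\theta)$ for every $\beta<1/2$. We begin with the medians, which are used in a similar way in [3].

**Lemma 3** *Let $|X-K|<\gamma n/2$. For every $u$ there are $v,v'\in K$ with $d(u,v)\le m(u)\le d(u,v')$. In particular, if all of $K$ lies within distance $\rho$ of a point $c$, then $|m(u)-d(u,c)|\le\rho$.*

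**Proof:** At least $(1-\gamma)n/2$ points $v$ have $w(u,v)\le m(u)$. At least $(1-\gamma)n/2-\beta n=\gamma n/2$ of them form correct pairs with $u$, and one of those is in $K$. The point $v'$ is found in the same way. □

The next lemma is the only place where the condition on all cuts is used.

**Lemma 4** *Let $U\subset Y$ with $|U|\le n/2$, and let $|X-K|\le\theta n$. Suppose that signs $\sigma(u,v)$ are given for $u\in U$ and $v\in Y-U$, and that $\sigma(u,v)=1$ whenever the pair is correct and $v\in K$. Then $\sum\sigma(u,v)\ge2\theta n|U|$.*

**Proof:** There are $|U|(n-|U|-\theta n)$ signs. At most $\beta|U|(n-|U|)+\theta n|U|$ of them are negative. So the sum is at least

$$|U|\big(2\gamma(n-|U|)-3\theta n\big)\ge(\gamma-3\theta)n|U|\ge2\theta n|U|.\qquad\square$$

**Lemma 5** *If $|X-K|\le\theta n$ and $K$ has diameter at most $L$, then $m(u)\le L$ for all $u\in Y$, and $\tau^*\le3L$.*

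**Proof:** By Lemma 3, $m(u)\le L$ on $K$. So at most $\theta n$ medians exceed $L$, and the corresponding points are all in $Z$. By Lemma 3 again, each point of $Y$ is within distance $L$ of a point of $K$. Hence $Y$ has diameter at most $3L$.

For $\tau\ge3L$ we therefore have $M_\tau=1$ on all correct pairs in $Y$. Lemma 4, applied to the smaller side of each cut of $Y$, gives $\phi(\tau)=0$. The claim follows from (T2). □

Let $S_1,S_2$ be the optimal clusters, with sizes $n_1\ge n_2$. For nonempty $S_i$ choose $c_i\in S_i$ with $d(c_i,S_i)\le2d(S_i)/n_i$, and write $\delta(u)=d(u,c_i)$ for $u\in S_i$. Put

$$\rho=\frac{8\,\mathrm{OPT}}{\theta n^2},\qquad K_1=\{u\in S_1:\delta(u)\le\rho\}.$$

Since $\delta(S_1)\le4\,\mathrm{OPT}/n$, we have $|S_1-K_1|\le\theta n/2$.

**Lemma 6** *If $n_2\le4\theta n$, then the far cut has cost $O(\mathrm{OPT}/\theta)$.*

**Proof:** Let $B=n^2\rho=8\,\mathrm{OPT}/\theta$. Lemma 3 applies to $K_1$ and gives $|m(u)-d(u,c_1)|\le\rho$. Hence $n\,m(S_1)\le4\,\mathrm{OPT}+B\le2B$, and

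$$m(v)-m(u)-2\rho\le d(u,v)\le m(u)+m(v)+2\rho.$$

By the choice of $F$, we have $m(F)\le n\,m(u)$ for $u\in F$, and $m(F)\ge(n-1)m(u)$ for $u\notin F$. The first property gives

$$d(F)\le d(S_2)+\sum_{u\in F\cap S_1}\big(n\,m(u)+m(F)+2n\rho\big)\le\mathrm{OPT}+6B.$$

Let $G=S_2-F$. The second property gives

$$\begin{aligned}
\mathrm{OPT}\ge d(G,S_2\cap F)&\ge|G|\,m(S_2\cap F)-n_2\,m(G)-2B\\
&\ge|G|\,m(F)-n_2\,m(G)-4B\\
&\ge(n-1-n_2)\,m(G)-4B.
\end{aligned}$$

As $n-1-n_2\ge n/2$, we get $n\,m(G)\le10B$. Therefore $d(X-F)\le n\,m(S_1)+n\,m(G)+B\le13B$. □

We now distinguish three cases.

*Case 1: $n_2\le\theta n/2$.* If the far cut is returned, Lemma 6 applies. Otherwise $m(Z)\le4\theta n\tau^*$. Lemma 5 for $K_1$ gives $m(Y)\le2n\rho$ and $\tau^*\le6\rho$, so $m(X)\le3n\rho$. By Lemma 3, $d(c_1,X)\le4n\rho$. Hence $d(X)\le4n^2\rho$, and every partition has cost $O(\mathrm{OPT}/\theta)$.

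In the other two cases $n_2>\theta n/2$. Let $\Delta=d(c_1,c_2)$, and note that

$$n_2\,\delta(X)\le2\,\mathrm{OPT},\qquad n\,\delta(X)\le4\,\mathrm{OPT}/\theta.\tag{3}$$

*Case 2: $\theta n\Delta\le1000\,\delta(X)$.* By (3), $d(X)\le n\,\delta(X)+nn_2\Delta=O(\mathrm{OPT}/\theta)$. Again every partition is good enough.

*Case 3: $\theta n\Delta>1000\,\delta(X)$.* Let $K=\{u:\delta(u)\le\Delta/1000\}$. Then

$$|X-K|\le1000\,\delta(X)/\Delta<\theta n.\tag{4}$$

Two points of $K$ are at distance at most $0.002\Delta$ if they are in the same optimal cluster. Otherwise their distance lies in $[0.998\Delta,1.002\Delta]$. By Lemma 5, $\tau^*\le4\Delta$. We need a lower bound on $\tau^*$ as well.

Suppose first that $n_2>4\theta n$. The set $U=S_2\cap K\cap Y$ has size between $2\theta n$ and $n/2$. For $\tau<\Delta/2$, Lemma 4 with $\sigma=-M_\tau$ gives $\phi(\tau)\ge4\theta^2n^2$. So $\tau^*\ge\Delta/2$ by (T1). Lemma 3 gives $m(u)\le\delta(u)+1.001\Delta$, and so $m(Z)\le2\theta n\Delta\le4\theta n\tau^*$. Thus the vote is returned.

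Suppose next that $n_2\le4\theta n$. By Lemma 6 we may assume that the vote is returned. Lemma 3 applies to $K\cap S_1$, and gives $m(u)\ge0.999\Delta-\delta(u)$ for $u\in S_2$. Summing over $\min(n_2,\theta n)\ge\theta n/2$ points of $S_2$, we get $m(Z)\ge0.4\,\theta n\Delta$. Hence $\tau^*\ge m(Z)/(4\theta n)\ge\Delta/10$.

It remains to analyze the vote when $\tau=\tau^*/8\in[\Delta/80,\Delta/2]$. For such $\tau$,

$$M_\tau(u,v)=y_uy_v\quad\text{for all correct pairs in }K.\tag{5}$$

Choose the sign of $y$ so that $U=\{u\in K\cap Y:z_u\ne y_u\}$ has size at most $n/2$. Let $z'$ be $z$ with the signs on $U$ reversed. By the guarantee of QP, (5) and Lemma 4,

$$\theta^2n^2\ge z'^TM'_\tau z'-z^TM'_\tau z=4\sum_{u\in U,\,v\in Y-U}z'_uz'_vM_\tau(u,v)\ge8\theta n|U|.$$

So $|U|\le\theta n$, and $z$ differs from $y$ on at most $2\theta n$ points of $K$. By (4) and (5), every $u\in K$ satisfies

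$$y_u\sum_vM_\tau(u,v)z_v\ge n-2(\beta+3\theta)n\ge\gamma n.$$

By Hoeffding's inequality, with high probability the vote $x$ agrees with $y$ on all of $K$. Using $d(u,v)\le\delta(u)+\Delta+\delta(v)$ with (4) and (3), we conclude that

$$\mathrm{cost}(x)\le\mathrm{OPT}+d(X-K,X)\le\mathrm{OPT}+1002\,n\,\delta(X)=O(\mathrm{OPT}/\theta).$$

Thus MV has ratio $O(1/\gamma)$. This is $O(\beta/(1-2\beta))$ when $\beta$ exceeds an absolute constant. For smaller $\beta$ we use CL, with $\epsilon$ scaled down by a constant. With the running times established in Section 6, we obtain our main result.

**Theorem 1** *There is an absolute constant $C$ with the following property. For $0\le\beta<1/2$ and $0<\epsilon<1$, there is a randomized algorithm which, given a $\beta$-corrupted metric, finds with high probability a 2-clustering of true cost at most*

$$\Big(1+\epsilon+\frac{C\beta}{1-2\beta}\Big)\mathrm{OPT}.$$

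*With $P=\mathrm{poly}\big(\frac1{\epsilon(1-2\beta)}\big)$, it reads $P\log n$ uniformly random rows of the input and runs in time $Pn\log n+2^P$.*

With $\alpha n$ errors per point, Theorem 1 applies for $\alpha<1/4$. The same analysis gives a short list up to twice that rate.

**Theorem 2** *Suppose that each point is in at most $(1/2-\gamma)n$ wrong pairs. In time $2^{O(1/\gamma^3)}n\log n$ one can compute $2^{O(1/\gamma^3)}$ partitions such that, with probability at least $3/4$, one of them has cost $O(\mathrm{OPT}/\gamma)$.*

**Proof:** Put the far cut on the list. Lemmas 3 and 6 use only the bound on errors per point. So the far cut suffices unless we are in Case 3 with $n_2>4\theta n$.

In that case each of the at least $3\theta n$ points of $K\cap S_2$ forms correct pairs with at least $(\gamma-\theta)n$ points of $K\cap S_1$. Take $O(1/\gamma^2)$ random pairs. With probability $0.9$ they include such a pair $(u,v)$, and then $\tau=w(u,v)/2$ satisfies (5). We try the threshold given by each of the sampled pairs.

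Take a sample $T_0$ of size $\lceil10/(\gamma^2\theta)\rceil$, and try all signs on it. For the right threshold and the signs of $y$, let $z_u=\mathrm{sgn}\sum_{t\in T_0}M_\tau(u,t)y_t$. For $u\in K$ each term $y_uM_\tau(u,t)y_t$ has mean at least $\gamma$. By Chebyshev's inequality, $z_u\ne y_u$ with probability at most $\theta/10$. So with probability $0.9$ the vector $z$ differs from $y$ on at most $\theta n$ points of $K$. The vote based on $z$ then has cost $O(\mathrm{OPT}/\theta)$, as at the end of Case 3. We put the votes from all trials on the list. □

## 6 Sublinear time implementation

**The procedure QP.** We adapt the max cut algorithm of Goldreich, Goldwasser and Ron [8]. The only change is that the part $b$ of the matrix, which uniform samples cannot estimate, is handled by guessing one number per round.

Let $W=r(X)$, which we may assume to be positive, and let $\ell=\lceil50/\xi\rceil$. Write $g(u,v)=A(u,v)-b(v)$ and $\mu(x)=\sum_vb(v)x_v\in[-W,W]$. Then

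$$(Ax)_u=\mu(x)+\sum_vg(u,v)x_v.$$

Split $X$ into parts $X_1,\dots,X_\ell$ of size at most $2n/\ell$, and take samples $T_1,\dots,T_\ell$ of size $\ell^2$. A *guess* specifies, for each $i$, a multiple $\mu_i$ of $W/\ell$ in $[-W,W]$ and signs $\sigma_{i,t}$ for $t\in T_i$. It defines the candidate with coordinates $-\mathrm{sgn}(h_u)$, where

$$h_u=\mu_i+\frac n{\ell^2}\sum_{t\in T_i}g(u,t)\sigma_{i,t}\qquad\text{for }u\in X_i.$$

There are $2^{O(\ell^3)}$ guesses.

To see that one of them is good, let $x^0$ minimize $x^TAx$. Obtain $x^i$ from $x^{i-1}$ by resetting the coordinates in $X_i$ according to the rule above, with $\sigma_{i,t}=x^{i-1}_t$ and $|\mu_i-\mu(x^{i-1})|\le W/\ell$. Then $x^\ell$ is a candidate. Since $x^{i-1}$ is independent of $T_i$, bounding the variance gives

$$E\,|h_u-(Ax^{i-1})_u|\le\big(W+n\,r(u)\big)/\ell\qquad\text{for }u\in X_i.$$

The vector $e=x^i-x^{i-1}$ is supported on $X_i$, and satisfies $|e_u|\le2$ and $e_uh_u\le0$. Also $|A(u,v)|\le r(u)+r(v)$. So in round $i$ the objective grows by

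$$2e^TAx^{i-1}+e^TAe\le4\sum_{u\in X_i}|h_u-(Ax^{i-1})_u|+8|X_i|\,r(X_i).$$

The total growth is nonnegative and has expectation at most $24nW/\ell$. With probability at least $1/2$ it is at most $48nW/\ell$. Repeating the construction $O(\log n)$ times, we get a candidate this good with high probability.

To evaluate the candidates, note that

$$x^TAx=\sum_{u,v}x_ux_v\big(g(u,v)+b(u)\big).$$

Choose $u$ with probability $r(u)/W$, and choose $v$ uniformly. Then $nWx_ux_v(g(u,v)+b(u))/r(u)$ is an unbiased estimate of $x^TAx$. It has absolute value at most $2nW$, and it uses an entry from the uniformly random column $v$.

By Hoeffding's inequality, $O(\ell^2(\ell^3+\log n))$ such pairs estimate all candidates within $nW/\ell$ with high probability. We return the smallest estimate and its candidate. Both are accurate to within $50nW/\ell\le\xi nW$. One coordinate of a candidate is computed in time $O(\ell^2)$, which gives the time bounds stated in Section 3.

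**Finding $\tau^*$.** We estimate $\phi(\tau)$ within $\theta^2n^2$ by running QP on $-M'_\tau$ and by sampling entries to estimate $\mathbf 1^TM'_\tau\mathbf 1$. We use the same random choices for all $\tau$. There are at most $n^2$ different matrices $M'_\tau$, so with high probability all the estimates are accurate. Call $\tau$ *positive* if its estimate exceeds $\theta^2n^2$.

Let $0=\tau_0<\dots<\tau_p$ be the values of $w$ in the sampled columns. The estimate is constant on each interval $[\tau_{j-1},\tau_j)$ and on $[\tau_p,\infty)$. Since $\phi$ vanishes for large $\tau$, the value $\tau_p$ is not positive.

If $0$ is not positive, let $\tau^*=0$. Otherwise use binary search to find $j$ such that $\tau_{j-1}$ is positive and $\tau_j$ is not, and let $\tau^*=\tau_j$. Property (T1) holds because $\tau^*$ is not positive. Property (T2) holds because either $\tau^*=0$, or $\phi>0$ throughout $[\tau_{j-1},\tau^*)$.

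The search makes $O(\log n)$ calls to QP, each asking only for the value. Its pivots are found by linear time selection. The remaining steps of CL and MV take time $Pn\log n$. Since $2^{P}\log^{O(1)}n\le O(n)+2^{2P}$, the running time in Theorem 1 follows after enlarging $P$.

## 7 Lower bounds

The following bounds hold for adaptive randomized algorithms with unlimited computation.

**Theorem 3** *Fix $\alpha>0$, let $n$ be large, and allow at most $\alpha n$ wrong pairs at each point.*

*(a) For $\alpha<1/4$, any ratio achieved with probability above $1/2$ is at least*
$$\max\Big(1+\frac\alpha3,\ \frac{\alpha}{1-4\alpha}-o(1)\Big)=1+\Omega\Big(\frac\alpha{1-4\alpha}\Big).$$
*For $\alpha=1/4$ and $4\mid n$, no finite ratio is achieved with probability above $1/2$.*

*(b) Achieving any finite ratio with probability $3/4$ requires $\Omega(n\log n)$ queries.*

*(c) For $\alpha=1/2$ and even $n$, a list containing a finite approximation with probability $3/4$ must have size $2^{n-O(\log n)}$.*

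Taking $\alpha=\beta/2$ shows that (a) and (b) also hold for $\beta$-corrupted inputs.

**Proof:** (a) Split $X$ into $k=\lceil1/\alpha\rceil$ blocks of nearly equal size, and choose $\sigma\in\{\pm1\}^X$ uniformly at random. For distinct $u,v$, let $d(u,v)=2$ if they lie in the same block and $\sigma_u\ne\sigma_v$, and let $d(u,v)=1$ otherwise. Report $w(u,v)=1$ for all distinct $u,v$. Each point is in at most $n/k\le\alpha n$ wrong pairs.

With probability $1-o(1)$, the partition $\sigma$ has cost $n^2/4+o(n^2)$. The output $x$ is independent of $\sigma$. It keeps together at least $n^2/4-n/2$ pairs, of which at least $n^2/(4k)-n/2$ lie inside blocks. The events $\sigma_u\ne\sigma_v$ are pairwise independent. So by Chebyshev's inequality, with probability $1-o(1)$ the cost of $x$ is at least $n^2/4+n^2/(8k)-o(n^2)$. The ratio is at least $1+1/(2k)-o(1)>1+\alpha/3$.

For the second bound take disjoint sets $P_1,P_2,Q_1,Q_2$ of size $s=\lfloor\alpha n\rfloor$. Define $d$ by placing $P_1\cup Q_1$ at $-1$ on the real line, $P_2\cup Q_2$ at $1$, and all other points at $0$. Define $d'$ in the same way, with $Q_1$ and $Q_2$ exchanged.

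The two metrics differ only between $P_1\cup P_2$ and $Q_1\cup Q_2$. Let $w$ be zero on those pairs, and equal to both metrics elsewhere. With respect to either metric, each point is in at most $s$ wrong pairs, and the optimum is at most $2s(n-4s)$.

Any partition keeps together at least two of the six pairs in a quadruple. Averaging over quadruples with one point from each of the four sets, it keeps together at least $2s^2$ pairs joining different sets. On each such pair $d+d'\ge2$. So every partition costs at least $2s^2$ in one of the metrics. For one of them, the ratio is therefore at least $s/(n-4s)$ with probability at least $1/2$. If $n=4s$, the optimum is zero and the ratio is infinite.

(b) We use a theorem of Feige et al. [4]: if every read of a bit is flipped independently with a fixed probability $p\in(0,1/2)$, then computing the parity of $n$ bits with error at most $1/3$ takes $\Omega(n\log n)$ reads.

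Given $n-2$ unknown bits, append a 0 and a 1, and let $d(u,v)$ be the exclusive or of bits $u$ and $v$. Answer the first query to a pair using one noisy read of each of its two bits, with $p=\min(\alpha,1)/4$, and repeat that answer afterwards. This simulates a matrix $w$ whose pairs are wrong independently with probability at most $\alpha/2$. Such a matrix is admissible with probability $1-o(1)$. A finite approximation has cost zero, so it reveals all the bits, and hence their parity.

(c) Place the two halves of a random bisection at two locations, and report $w=0$. The hidden bisection is the only partition of cost zero, and there are $\frac12\binom n{n/2}$ possibilities for it. □

Finally, Theorem 1 extends neither to the optimal value nor to more clusters.

**Theorem 4** *Suppose that at most one pair is wrong. No algorithm achieves a finite ratio with probability above $1/2$ for estimating the optimal 2-clustering cost, or for finding a $k$-clustering when $3\le k<n$.*

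**Proof:** For $k\ge2$, let $w$ describe $n-k$ coinciding points and $k$ further points, which are at distance 1 from them and from each other. Setting the distance between any two of the further points to zero gives another metric, which differs from $w$ on one pair.

For $k=2$ that metric has optimum zero, while $w$ itself is a metric with positive optimum. For $k\ge3$ there are $\binom k2\ge3$ such metrics. Each has a unique $k$-clustering of cost zero, and these clusterings are all different. □
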